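\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\pr}{pr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{{\boldsymbol\Lambda}}

\title{The Averaging Effect in Uniform Concentration of Random Forests for Nonlinear Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Lu and Zheng bounded the uniform distance between a randomly weighted forest and its population counterpart by a multiple of $(\log T)^{3/2}/k^{1/2}$, for a mixing series of length $T$, leaves of size at least $k$ and a fixed number of features. They left open the problem of finding a bound that reflects the averaging of trees. We prove a bound of order $\{\tau(\rho\log T+\log\log T)/k\}^{1/2}$, where $\rho\le1$ is an observable inter-tree correlation, $\tau=\log T$ under exponential $\alpha$-mixing, and $\tau=1$ under independence or exponential $\phi$-mixing. It holds simultaneously for all data-dependent partitions. It follows from a self-normalized inequality that needs only second moments and no minimum leaf size. A matching lower bound shows that both terms and the factor $\tau$ are necessary. We also construct adaptive forests with uniform deviation $O\{(\log\log T/k)^{1/2}\}$ in which every tree has deviation at least of order $(\log T/k)^{1/2}$. In high dimensions, we show that the earlier bound fails for unbalanced splits, and we improve it by a factor $(\log T)^{1/2}$ for balanced ones.
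\end{abstract}

\section{Introduction}

A nonlinear forecast has to be accurate at whichever state the series happens to reach, so error bounds that are uniform over the feature space are of particular value for time series. Random forests \citep{Breiman2001} are widely used for such forecasts. Their success is usually explained by averaging, since the variance of an ensemble is roughly that of one tree multiplied by the correlation between trees. This explanation concerns a single test point, and it is hard to make precise when the same responses determine both the splits and the leaf averages.

\citet{Wager2015} dealt with data-dependent splits by comparing each tree with the population tree on the same partition, simultaneously for all admissible partitions. For $T$ independent observations with bounded responses, $p\gtrsim T$ features, balanced splits and leaves of size at least $k$, they obtained the rate $(\log T\log p/k)^{1/2}$. For independent data and fixed $p$, \citet{BPS2026} bound the noise average in every leaf by a multiple of $(\log T/k)^{1/2}$. \citet{Davis2020} obtained $(\log T)^2/k^{1/2}$ for nonlinear autoregressions. \citet{Zhang2025} introduced Random Forests by Random Weights (RF-RW). Their Theorem 3.1 states, for exponentially $\alpha$-mixing data, the rates
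\begin{equation}\label{eq:old}
(\log T)^{3/2}/k^{1/2}\quad(p\text{ fixed}),\qquad
(\log T)^{3/2}(\log p)^{1/2}/k^{1/2}\quad(\liminf p/T>0).
\end{equation}

All of these are bounds for trees, which pass to forests by the triangle inequality. \citet[Section 6]{Zhang2025} identify the absence of an averaging effect as an open problem. The closest result we know is Theorem 3.6 of \citet{Neumeyer2025}, a uniform bound that involves the expected overlap of two leaves. It concerns independent observations and centred purely random forests, whose partitions ignore the data. \citet{BP2026} allow response-dependent splits made on small bootstrap samples. They remove the logarithmic factor at a fixed point, while their uniform bound retains it.

In this paper we solve the problem for fixed $p$. Let $\rho(x)\le1$ be the inter-tree correlation defined in Section \ref{sec:method}. Simultaneously for all $x$ and all forests with leaves of size at least $k\ge(\log T)^3$, the deviation from the population forest is at most of order
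\begin{equation}\label{eq:new}
\left\{\tau\,\frac{\rho(x)\log T+\log\log T}{k}\right\}^{1/2}.
\end{equation}
Here $\tau=\log T$ under the assumptions of \citet{Zhang2025}, and $\tau=1$ if the series is also exponentially $\phi$-mixing. Even at $\rho=1$ this improves the first rate in \eqref{eq:old} by a factor $(\log T)^{1/2}$, and we prove that the resulting rate $\log T/k^{1/2}$ is optimal. For small $\rho$ it is of smaller order than the best possible bound for trees, even with independent data. The underlying inequality needs only second moments of the responses and weights. We also give a counterexample to the second rate in \eqref{eq:old} as stated, and a faster rate for balanced trees.

The main step is to show that $\log T/\log\log T$ leaves through a common point can be controlled jointly at the logarithmic cost usually paid for one leaf. We use approximating rectangles in the spirit of \citet{Wager2015}, and the small number of leaf shapes at a point, which also underlies the work of \citet{Lin2006}. We pass to the whole forest by sampling its trees. This is Maurey's method \citep{Pisier1981}, applied to voting classifiers by \citet{Schapire1998} and \citet{KP2005}.

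Section \ref{sec:method} recalls RF-RW and defines $\rho$. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material that follows.

\section{Random weights and inter-tree correlation}\label{sec:method}

We observe $D_T=\{(X_t,Y_t):1\le t\le T\}$, with $X_t\in\mathbb R^p$ and $Y_t\in\mathbb R$. In RF-RW, tree $b\in\{1,\dots,B\}$ receives nonnegative random weights $\omega_{b1},\dots,\omega_{bT}$. It is grown by weighted least-squares splits, which produce a recursive partition $\Lambda_b$ of $\mathbb R^p$ into rectangles with nonempty interior. Our upper bounds allow any splitting rule, and the partitions may depend on all the data and all the weights.

Let $L_b(x)$ be the leaf of $\Lambda_b$ that contains $x$, and put
\[
W_{bt}(x)=\frac{\omega_{bt}I\{X_t\in L_b(x)\}}{\sum_{s=1}^T\omega_{bs}I\{X_s\in L_b(x)\}}.
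\]
Statements about a forest at $x$ always presuppose that these denominators are positive. The tree and the population tree are
\[
T_{\Lambda_b}(x)=\sum_{t=1}^TW_{bt}(x)Y_t,\qquad T^*_{\Lambda_b}(x)=\eta\{L_b(x)\},\qquad\text{where }\eta(L)=\E[Y_1\mid X_1\in L].
\]
For $\bL=(\Lambda_1,\dots,\Lambda_B)$, their averages over $b$ are the forest $H_\bL$ and the population forest $H^*_\bL$. A forest is \emph{$k$-valid} if every leaf contains at least $k$ observations. Unit weights give the forests of \citet{Davis2020}.

The variability of the forest and that of a typical tree are measured by
\[
V(x)=\sum_{t=1}^T\Big\{\frac1B\sum_{b=1}^BW_{bt}(x)\Big\}^2(1+Y_t^2),\qquad
\bar V(x)=\frac1B\sum_{b=1}^B\sum_{t=1}^TW_{bt}(x)^2(1+Y_t^2).
\]
Both can be computed from the fitted forest. We call $\rho(x)=V(x)/\bar V(x)\in[1/B,1]$ the \emph{inter-tree correlation}. It equals $1$ when all trees weight the observations identically, and $1/B$ when their leaves at $x$ share no observation.

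\section{Theoretical properties}\label{sec:theory}

\subsection{Transformation of features and assumptions}

Let $h$ be an almost everywhere positive density on $\mathbb R$. Applying its distribution function to each coordinate maps $X_t$ to some $Z_t\in[0,1]^p$ and maps rectangles to rectangles. Side lengths are always measured on this scale. We write $\alpha(t)$ and $\phi(t)$ for the usual mixing coefficients between $\sigma\{(X_s,Y_s):s\le0\}$ and $\sigma\{(X_s,Y_s):s\ge t\}$.

\begin{assumption}\label{as:main}
There are constants $\zeta,M\ge1$ and $c_{\rm mix}>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item (Density). For some $h$, the density of $Z_t$ lies between $\zeta^{-1}$ and $\zeta$.
\item (Second moment). $\E[Y_t^2\mid X_t]\le M^2$.
\item (Mixing). The series is strictly stationary. Either $\alpha(t)\le e^{-c_{\rm mix}t}$ for all $t\ge1$, and we set $\tau=\log T$, or $\phi(t)\le Me^{-c_{\rm mix}t}$ for all $t\ge1$, and we set $\tau=1$.
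\item (Weights). The $\omega_{bt}$ are i.i.d., nonnegative and independent of the series, with $\E\omega_{bt}=1$ and $\E\omega_{bt}^2\le M^2$.
\end{enumerate}
\end{assumption}

This is all that the main theorem needs. To express it in terms of $k$ we add a tail condition.

\begin{assumption}\label{as:tail}
We have $Y_t=f(X_t)+\epsilon_t$ with $|f|\le M$. The errors are i.i.d.\ and centred, and $\epsilon_t$ is independent of $\{X_t,(X_s,Y_s)_{s<t}\}$. For some $\nu\ge3$ and $\kappa>0$,
$\E\exp[\kappa\{\omega_{bt}^2(1+\epsilon_t^2)\}^{1/\nu}]\le2$.
\end{assumption}

Sub-Gaussian errors and sub-exponential weights give $\nu=3$, by Young's inequality. Hence both assumptions hold in the setting of \citet{Zhang2025}. We read their mixing and error conditions in the standard form above, which is the form that their Bernstein and martingale arguments use. A stationary nonlinear autoregression with bounded $f$, Laplace errors and exponential weights satisfies both assumptions with $\tau=1$ and $\nu=4$, because its transition density is within a constant factor of the error density.

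\subsection{Concentration with the averaging effect}\label{sec:conc}

Below, the constant $\beta$ and the meaning of ``sufficiently large $T$'' depend only on $p$ and the constants in the assumptions. In particular they do not depend on $B$ or $k$.

\begin{theorem}\label{thm:main}
Let $p$ be fixed and let Assumption \ref{as:main} hold. For all sufficiently large $T$ and every $B\ge1$, with probability at least $1-T^{-1}$,
\begin{align}
|H_\bL(x)-H^*_\bL(x)|&\le\frac1B\sum_{b=1}^B|T_{\Lambda_b}(x)-T^*_{\Lambda_b}(x)|\notag\\
&\le\beta\big[\tau\{V(x)\log T+\bar V(x)\log\log T\}\big]^{1/2}\label{eq:main}
\end{align}
simultaneously for all $x\in\mathbb R^p$ and all $\bL$.
\end{theorem}

The factor $\log T$ pays for uniformity in $x$, and it multiplies only the variance of the forest. The factor $\log\log T$ pays for the choice of a leaf around $x$, and it multiplies the variance of a tree.

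\begin{corollary}\label{cor:k}
Let $p$ be fixed, let Assumptions \ref{as:main} and \ref{as:tail} hold, and let $k\ge(\log T)^\nu$. For all sufficiently large $T$ and every $B\ge1$, with probability at least $1-3T^{-1}$,
\[
|H_\bL(x)-H^*_\bL(x)|\le\beta\left\{\tau\,\frac{\rho(x)\log T+\log\log T}{k}\right\}^{1/2}
\]
simultaneously for all $x\in\mathbb R^p$ and all $k$-valid $\bL$.
\end{corollary}

\begin{remark}
With $\nu=3$, the corollary covers every $k$ for which the first rate in \eqref{eq:old} is at most one. Under the same assumptions it gives the rate $\log T/k^{1/2}$ for every forest, and $(\log T\log\log T/k)^{1/2}$ wherever $\rho(x)\le\log\log T/\log T$. For independent or exponentially $\phi$-mixing data, the two rates are $(\log T/k)^{1/2}$ and $(\log\log T/k)^{1/2}$.
\end{remark}

\subsection{Optimality, and separation of forests from trees}\label{sec:opt}

The next result shows that the right-hand side of \eqref{eq:main} is attained up to a constant.

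\begin{theorem}\label{thm:lower}
Fix $p\ge1$, $\gamma\in(0,1)$, a law of strictly positive weights satisfying Assumption \ref{as:main}(iv), and one of the cases $\tau=1$ and $\tau=\log T$. There are $c,C>0$ such that the following holds for all large $T$, whenever
\[
(\log T)^{p+2}\le k\le T^{1/2},\qquad 1\le B\le(\log T)^{\gamma(p-1)}.
\]
There is a stationary series with $\zeta=2$ and $Y_t=f(X_t)\in\{-1,1\}$, which is i.i.d.\ in the first case and has $\alpha(t)\le e^{-t}$ in the second, such that with probability at least $1/2$ some $k$-valid forest of $B$ trees and some $x$ satisfy
\[
V(x)\le\frac{C}{Bk},\qquad \bar V(x)\le\frac Ck,\qquad
H_\bL(x)-H^*_\bL(x)\ge c\left\{\tau\,\frac{B^{-1}\log T+\log\log T}{k}\right\}^{1/2}.
\]
\end{theorem}

The series may depend on $T$, but the constants in the assumptions do not. Taking $B=1$ shows that $\log T/k^{1/2}$ is the exact worst-case rate over the class of \citet{Zhang2025}, in this range of $k$. Thus $\alpha$-mixing does cost a factor $(\log T)^{1/2}$ relative to independence. Taking $p\ge3$ and $B\asymp\log T$ shows that the term $\log\log T$ cannot be removed.

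A small value of $\rho$ can be enforced while the splits remain data-driven.

\begin{definition}[Staggered forest]
Let $p\ge2$, $w=(k/T)^{1/p}$ and $B=\lfloor\frac12\log_2(1/w)\rfloor$. Give tree $b$ the minimum widths $w_{b1}=2^{-b}w$, $w_{b2}=2^bw$ and $w_{bj}=w$ for $j>2$. A split along feature $j$ is allowed if both children have $j$th side at least $w_{bj}$. Choose among the allowed splits by any rule, such as weighted least squares, and continue until no split is allowed.
\end{definition}

\begin{theorem}\label{thm:sep}
Let $p\ge2$ be fixed, let Assumptions \ref{as:main} and \ref{as:tail} hold, and let $(\log T)^{\nu+1}\le k\le T^{1/2}$. With probability tending to one, every staggered forest has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each leaf contains between $ck$ and $Ck$ observations, and
\[
\sup_x|H_\bL(x)-H^*_\bL(x)|\le\beta(\tau\log\log T/k)^{1/2}.
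\]
\item If the data are i.i.d.\ (so that $\tau=1$), $f=0$ and $\epsilon_t\sim N(0,1)$, then
\[
\min_{b\le B}\ \sup_x|T_{\Lambda_b}(x)-T^*_{\Lambda_b}(x)|\ge c(\log T/k)^{1/2}.
\]
\end{enumerate}
\end{theorem}

\subsection{Concentration in high dimensions}\label{sec:high}

When $p$ is large, a minimum leaf size alone does not give concentration.

\begin{theorem}\label{thm:counter}
Let $Z_t$ be i.i.d.\ uniform on $[0,1]^p$, let $Y_t$ be independent random signs independent of the features, and let the weights be strictly positive. Suppose that $\liminf p/T>0$, $k\to\infty$ and $k\le T^{1/2}/\log T$. With probability tending to one, some $k$-valid tree and some $x$ satisfy $T_\Lambda(x)-T^*_\Lambda(x)=1$.
\end{theorem}

With $p=T$ and $k=\lfloor T^{1/3}\rfloor$, this contradicts Theorem 3.1(ii) of \citet{Zhang2025} as stated. Their proof uses a count of rectangles from \citet{Wager2015} that applies when a leaf restricts $O(\log T)$ features. This is the case for \emph{balanced} trees, in which each child receives at least a fixed fraction of the observations of its parent. Their high-dimensional consistency theorem assumes balance, so the counterexample does not apply to it. The following bound makes the number of restricted features explicit.

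\begin{theorem}\label{thm:high}
Let Assumptions \ref{as:main} and \ref{as:tail} hold in the $\alpha$-mixing case, with sub-Gaussian errors, sub-exponential weights and $B\le T$. Let $s\ge1$ and $k\ge s(\log T)^4\log(pT)$. For all sufficiently large $T$, with probability at least $1-T^{-1}$, every $k$-valid forest whose leaves each restrict at most $s$ features satisfies
\[
\sup_x|H_\bL(x)-H^*_\bL(x)|\le\beta\{s\log T\log(pT)/k\}^{1/2}.
\]
Neither $\beta$ nor the required size of $T$ depends on $p$ or $s$.
\end{theorem}

For balanced trees and $\liminf p/T>0$, the rate is $\log T(\log p)^{1/2}/k^{1/2}$. This improves the second rate in \eqref{eq:old} by a factor $(\log T)^{1/2}$, under a condition on $k$ of the same order as the one used in its proof. For arbitrary $k$-valid trees we may take $s=\lfloor T/k\rfloor$. When $p$ is also at most polynomial in $T$, Theorems \ref{thm:counter} and \ref{thm:high} therefore place the critical leaf size at $T^{1/2}$, up to logarithmic factors.

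\section{Discussion}\label{sec:disc}

In fixed dimension, averaging reduces the $\log T$ in the uniform bound in proportion to the inter-tree correlation, down to a level $\log\log T$ caused by adaptive splitting. Three limits should be noted. The results concern $H_\bL-H^*_\bL$, and the elongated leaves of a staggered forest may increase the bias $H^*_\bL-f$. For unconstrained least-squares splits, $\rho(x)$ can be computed but we have no prior bound on it. Finally, Theorem \ref{thm:high} contains no averaging effect, and we do not claim that it is optimal.

\appendix
\section*{Supplementary Material}

Section \ref{app:lem} collects supporting lemmas. Sections \ref{app:main}, \ref{app:opt} and \ref{app:high} prove the results of Sections \ref{sec:conc}, \ref{sec:opt} and \ref{sec:high}, respectively.

We work on $[0,1]^p$ and write $\ell=\log T$ and $u=\tau\ell$. The law of $Z_t$ is $\mu$, the number of observations in a set $R$ is $\#R$, and $\Omega_b(R)=\sum_t\omega_{bt}1_R(Z_t)$. Positive constants $c,C$ may change from line to line, and $T$ is large. An inequality holds \emph{with overwhelming probability} if, for every $A>0$, it holds with probability at least $1-T^{-A}$ when its constant $C$ and the required size of $T$ may depend on $A$. These never depend on the particular function or set involved, so any $T^{O(1)}$ such inequalities hold simultaneously with overwhelming probability.

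\section{Supporting lemmas}\label{app:lem}

Fix tree indices $b_1,\dots,b_r$, with repetitions allowed, and let $\xi_t=(Z_t,Y_t,\omega_{b_1t},\dots,\omega_{b_rt})$. Appending an independent i.i.d.\ sequence does not increase $\alpha$ or $\phi$ \citep[Theorem 5.1]{Bradley2005}. For a function $g$ of $\xi_t$, put
\[
S(g)=\sum_{t=1}^Tg(\xi_t)-T\E g,\qquad \|g\|_T^2=\sum_{t=1}^Tg(\xi_t)^2 .
\]
If $g$ is chosen from the data, $\E g$ is computed with $g$ held fixed. For $L=L_b(x)$ we have $|\eta(L)|\le M$ and
\begin{equation}\label{eq:id}
T_{\Lambda_b}(x)-T^*_{\Lambda_b}(x)=\frac{S(\omega_bY1_L)-\eta(L)S(\omega_b1_L)}{\Omega_b(L)}.
\end{equation}

\begin{lemma}\label{lem:bern}
Under Assumption \ref{as:main}, each bounded $g$ satisfies
$|S(g)|\le C\{(uT\E g^2)^{1/2}+u\|g\|_\infty\}$ with overwhelming probability.
\end{lemma}

\begin{proof}
In the $\phi$-mixing case we may assume $\E g=0$. Put $\Phi=1+\sum_t\phi(t)^{1/2}$. Theorem 3 of \citet{Samson2000}, for a single function, states that
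\[
\pr\{|S(g)|\ge\E|S(g)|+y\}\le\exp\Big[-\frac{c}{\Phi^2}\min\Big\{\frac y{\|g\|_\infty},\frac{y^2}{T\E g^2}\Big\}\Big]
\]
with an absolute constant $c$. Ibragimov's inequality bounds the covariance at lag $t$ by $2\phi(t)^{1/2}\E g^2$. Hence $\E|S(g)|\le C(T\E g^2)^{1/2}$, and the claim follows.

In the $\alpha$-mixing case we discretize, as in \citet{Bradley1983}. Assume $\|g\|_\infty=1$ and round $g$ towards zero to a multiple of $1/T$. This changes $S(g)$ by at most $2$ and does not increase $\E g^2$. The rounded variable $g_t$ takes at most $2T+1$ values, and for each value $v$,
\[
\E\big|\pr(g_t=v\mid\xi_s,\,s\le t-q)-\pr(g_t=v)\big|\le2\alpha(q).
\]
By induction, the law of each subsequence $g_j,g_{j+q},\dots$ up to time $T$ is within total variation distance $T(2T+1)\alpha(q)$ of the product law. Take $q=\lceil(A+5)\ell/c_{\rm mix}\rceil$. By the classical Bernstein inequality, with probability at least $1-T^{-A}$ all $q$ centred subsums are at most $C\{(\ell T\E g^2/q)^{1/2}+\ell\}$ in absolute value. Adding them proves the claim.
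\end{proof}

Part (c) of the next lemma is a version for mixing sequences of self-normalized inequalities such as those of \citet{Bercu2008}.

\begin{lemma}\label{lem:sn}
Let $p$ be fixed and let Assumption \ref{as:main} hold. For a fixed set $F$ and a fixed square-integrable $g$, each of the following holds with overwhelming probability.
\begin{enumerate}[label=(\alph*)]
\item $|\{t:\xi_t\in F\}|\le C\{T\pr(\xi_1\in F)+u\}$.
\item If $g\ge0$, then $S(g)\ge-C(uT\E g^2)^{1/2}$.
\item $|S(g)|\le Cu^{1/2}\|g\|_T+C\min\{(uT\E g^2)^{1/2},\,T\E|g|\}$.
\item If $g$ is bounded and $\E[g^2\mid Z]\le M^4$, then $|S(g1_R)|\le C[\{uT\mu(R)\}^{1/2}+u\|g\|_\infty]$ for all rectangles $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma \ref{lem:bern} for $1_F$. For (b) and (c), write $g=g'+g''$ with $g'=gI(|g|\le\theta)$. Let $\Delta$ be either entry of the minimum in (c), and take $\theta=\Delta/u$. In both cases
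\[
uT\E g'^2\le\Delta^2,\qquad T\E|g''|\le\Delta,\qquad T\pr(g''\ne0)\le u .
\]
Lemma \ref{lem:bern} gives $|S(g')|\le C\Delta$. If $g\ge0$ then $S(g'')\ge-\Delta$, which proves (b). By (a), at most $Cu$ of the values $g''(\xi_t)$ are nonzero. The Cauchy--Schwarz inequality gives $\sum_t|g''(\xi_t)|\le Cu^{1/2}\|g\|_T$, which proves (c).

For (d), apply Lemma \ref{lem:bern} to all rectangles with endpoints in $T^{-1}\mathbb Z$, and apply (a) to the $pT$ slabs $\{(i-1)/T\le z^{(j)}\le i/T\}$. Any $R$ exceeds a possibly empty grid rectangle by a subset of $2p$ slabs. This subset contributes at most $Cu\|g\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:leaf}
Let $p$ be fixed and let Assumptions \ref{as:main} and \ref{as:tail} hold. For each $b$, with overwhelming probability, all rectangles $R$ satisfy
\begin{gather*}
|\#R-T\mu(R)|\le T\mu(R)/2+Cu,\qquad \Omega_b(R)\ge cT\mu(R)-Cu,\\
\sum_t\omega_{bt}^2(1+Y_t^2)1_R(Z_t)\le C\{T\mu(R)+\ell^\nu\}.
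\end{gather*}
\end{lemma}

\begin{proof}
The first two bounds follow from Lemma \ref{lem:sn}(d) with $g=1$ and $g=\min(\omega_b,1)$. The mean of the latter is bounded below by the Paley--Zygmund inequality.

For the third it suffices to treat rectangles with endpoints in $T^{-1}\mathbb Z$, since rounding outwards adds at most $2p\zeta$ to $T\mu(R)$. It also suffices to bound the sum of $\chi_t=\omega_{bt}^2(1+\epsilon_t^2)$. With overwhelming probability all $\chi_t$ are at most $(K\ell)^\nu$, for a constant $K$. Let $\chi_t'=\chi_tI\{\chi_t\le(K\ell)^\nu\}$ and $\lambda=\kappa(K\ell)^{1-\nu}/2$. Then $\lambda\chi_t'\le\kappa\chi_t^{1/\nu}/2$, so
\[
\E e^{\lambda\chi_t'}\le1+\lambda\E\big[\chi_te^{\kappa\chi_t^{1/\nu}/2}\big]\le e^{C\lambda}.
\]
As $\chi_t$ is independent of $Z_t$ and the past, $\exp\{\lambda\sum_t(\chi_t'-C)1_R(Z_t)\}$ has mean at most one. Markov's inequality gives $\sum_t\chi_t'1_R(Z_t)\le C\#R+C\ell/\lambda$ with overwhelming probability. Now use the first bound and $u\le\ell^\nu$.
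\end{proof}

\section{Proofs of results in Section \ref{sec:conc}}\label{app:main}

\subsection{Joint concentration of leaves through a common point}

Let $r=\lfloor\ell/\log\ell\rfloor$, fix $b_1,\dots,b_r$, and abbreviate $\omega_{b_it}$ to $\omega_{it}$. For rectangles $L_1,\dots,L_r$ of positive volume with $\Omega_i:=\Omega_{b_i}(L_i)>0$, put
\[
W_{it}=\frac{\omega_{it}1_{L_i}(Z_t)}{\Omega_i},\qquad G_i=\sum_tW_{it}Y_t-\eta(L_i),\qquad
N^2=\sum_t\Big(\sum_{i=1}^rW_{it}\Big)^2(1+Y_t^2).
\]

\begin{proposition}\label{prop:tuple}
Under the conditions of Theorem \ref{thm:main}, with probability at least $1-T^{-2}$,
\[
\sum_{i=1}^r|G_i|\le Cu^{1/2}N
\]
for all such rectangles $L_1,\dots,L_r$ that have a common point.
\end{proposition}

\begin{proof}
We repeatedly use the following consequence of the Cauchy--Schwarz inequality. If $\mathcal U$ is a set of at most $Cu$ time points, then
\begin{equation}\label{eq:few}
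\sum_{t\in\mathcal U}\sum_{i=1}^rW_{it}(1+|Y_t|)\le Cu^{1/2}N .
\end{equation}

\emph{Step 1: shapes and discretization.} Let $J=\lceil\log_2T\rceil$. The \emph{shape} of a rectangle is the vector $a\in\{0,\dots,J\}^p$ in which $a^{(j)}$ is the largest value such that the $j$th side is at most $2^{-a^{(j)}}$. Put $n_a=T2^{-\|a\|_1}$. Let $a_i$ be the shape of $L_i$, and let $n_i=n_{a_i}$.

Choose $y\in2^{-J}\mathbb Z^p\cap[0,1]^p$ within $2^{-J}$ of the common point in every coordinate, and define
\[
E_a=\{z\in[0,1]^p:|z^{(j)}-y^{(j)}|\le2^{1-a^{(j)}}\text{ for all }j\}.
\]
Then $L_i\subseteq E_{a_i}$ and $T\mu(E_a\cap E_{a'})\le4^p\zeta(n_an_{a'})^{1/2}2^{-\|a-a'\|_1/2}$. The last factor is summable over $a'\in\mathbb Z^p$. Therefore, for any numbers $v_a\ge0$,
\begin{equation}\label{eq:schur}
T\E\Big(\sum_av_a1_{E_a}\Big)^2\le C\sum_av_a^2n_a .
\end{equation}

Let $\Gamma=\lceil u^2\rceil$. If $n_i>1$, no entry of $a_i$ equals $J$, so the $j$th side of $L_i$ exceeds $2^{-a_i^{(j)}-1}$. In this case, round its endpoints inwards and outwards to multiples of $2^{-a_i^{(j)}}/\Gamma$. We obtain an open rectangle $R_i$ and a closed rectangle $R_i^+$ with $R_i\subseteq L_i\subseteq R_i^+$ and
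\begin{equation}\label{eq:round}
T\mu(R_i)\ge2c_0n_i,\qquad T\mu(R_i^+\setminus R_i)\le Cn_i/\Gamma,\qquad\text{where }c_0=4^{-p}/(2\zeta).
\end{equation}

A \emph{label} consists of $y$, a subset $\mathcal I\subseteq\{1,\dots,r\}$ and, for each $i$, the shape $a_i$, the pair $(R_i,R_i^+)$ if $n_i>1$, a sign $s_i$, and a power of two $m_i\in[c_0/2,T^5]$. Given $y$ and $a_i$, each rounded endpoint has at most $4\Gamma+3$ possible values. The number of labels is thus at most
\[
(2T+1)^p(\ell^{C})^r\le T^{C'}.
\]
Every set and function to which we apply Lemma \ref{lem:sn} below is one of a bounded number determined by a label. Also $\pr(\sum_{i,t}\omega_{it}>T^5)\le rT^{-4}$. So with probability at least $1-T^{-2}$, all these applications are valid and all $\Omega_i$ are at most $T^5$. The rest of the argument is deterministic on this event.

\emph{Step 2: light leaves.} Call $i$ \emph{light} if $n_i\le1$ or $\Omega_i<c_0n_i$. Among the light indices with $n_i>1$, select one for each shape that occurs, and let $\mathcal I$ be the selection. Put $\Sigma=\sum_{i\in\mathcal I}n_i$ and $g=\sum_{i\in\mathcal I}\omega_i1_{R_i}$. By \eqref{eq:schur} and \eqref{eq:round},
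\[
\sum_tg(\xi_t)\le c_0\Sigma,\qquad T\E g\ge2c_0\Sigma,\qquad T\E g^2\le C\Sigma .
\]
Lemma \ref{lem:sn}(b) gives $c_0\Sigma\le C(u\Sigma)^{1/2}$, so $\Sigma\le Cu$. The union of the $E_{a_i}$ over all light $i$ therefore has $T\mu$-measure at most $C(\Sigma+r)\le Cu$. By Lemma \ref{lem:sn}(a) it contains at most $Cu$ observations. Since $|G_i|\le\sum_tW_{it}(|Y_t|+M)$, inequality \eqref{eq:few} gives $\sum_{i\text{ light}}|G_i|\le Cu^{1/2}N$.

By \eqref{eq:id}, it remains to show, for $\psi=1$ and $\psi=Y$, that
\begin{equation}\label{eq:goal}
\sum_{i\text{ not light}}|S(\omega_i\psi1_{L_i})|/\Omega_i\le Cu^{1/2}N .
\end{equation}

\emph{Step 3: crowded and regular leaves.} For $\mathcal I\subseteq\{1,\dots,r\}$, let $F(\mathcal I)=\bigcup_{i\in\mathcal I}E_{a_i}$. Lemma \ref{lem:sn}(a) gives a constant $C_0$ such that $\#F(\mathcal I)\le C_0(\sum_{\mathcal I}n_i+u)$ for every $\mathcal I$. Choose $\mathcal I$ to maximize $\#F(\mathcal I)-2C_0\sum_{\mathcal I}n_i$, and put $F=F(\mathcal I)$. Comparison with the empty set gives $\sum_{\mathcal I}n_i\le u$. This and comparison with $\mathcal I\cup\{i\}$ give
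\[
\#F\le2C_0u,\qquad \#(E_{a_i}\setminus F)\le2C_0n_i\quad(1\le i\le r).
\]

Call an index that is not light \emph{crowded} if $\sum_{t:Z_t\in F}W_{it}\ge1/2$, and \emph{regular} otherwise. Let $r_*$ be the number of crowded indices, and let $r_a$ be the number of regular indices of shape $a$. We claim that
\begin{equation}\label{eq:counts}
r_*\le Cu^{1/2}N,\qquad \sum_ar_a^2/n_a\le CN^2 .
\end{equation}
The first bound follows from \eqref{eq:few}. For the second, add the vectors $(W_{it})_t$ over the regular indices of shape $a$. The sum puts mass at least $r_a/2$ on at most $2C_0n_a$ time points, so its squared Euclidean norm is at least $r_a^2/(8C_0n_a)$. All entries are nonnegative, so these squared norms add up over $a$ to at most $N^2$.

\emph{Step 4: the inner rectangles.} For $i$ not light, let $m_i$ be the power of two in $(\Omega_i/2,\Omega_i]$, so that $m_i\ge c_0n_i/2$. Let $s_i$ be the sign of $S(\omega_i\psi1_{R_i})$. Take $\mathcal I$ to be either the regular or the crowded indices, and put
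\[
g=\sum_{i\in\mathcal I}s_i\omega_i\psi1_{R_i}/m_i .
\]
Then $\sum_{\mathcal I}|S(\omega_i\psi1_{R_i})|/\Omega_i\le S(g)$ and $\|g\|_T\le2N$. For the regular indices, $\E[\omega_i\omega_{i'}\psi^2\mid Z]\le M^4$ and \eqref{eq:schur} give $T\E g^2\le C\sum_ar_a^2/n_a$. For the crowded indices, $T\E|g|\le Cr_*$. In both cases Lemma \ref{lem:sn}(c) and \eqref{eq:counts} yield $S(g)\le Cu^{1/2}N$.

\emph{Step 5: the boundary layers.} For $i$ not light, let $\theta_i=n_i^{1/2}/u$ and $\chi_i=\omega_i(1+|Y|)$. Split $\omega_i\psi1_{L_i\setminus R_i}$ according to whether $\chi_i\le\theta_i$ or $\chi_i>\theta_i$.

The set $L_i\setminus R_i$ is a disjoint union of at most $2p$ rectangles. By Lemma \ref{lem:sn}(d) and \eqref{eq:round}, the centred sum of the first part is at most $C\{(un_i/\Gamma)^{1/2}+u\theta_i\}\le Cn_i^{1/2}$ in absolute value. For the second part, the centring term is at most
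\[
T\E[\chi_i^21_{R_i^+\setminus R_i}]/\theta_i\le Cun_i^{1/2}/\Gamma\le Cn_i^{1/2}.
\]
The second part vanishes outside $F'=\bigcup_{i\text{ not light}}\{Z\in R_i^+\setminus R_i,\ \chi_i>\theta_i\}$. Chebyshev's inequality gives $T\pr(\xi_1\in F')\le Cru^2/\Gamma\le Cu$, so $\xi_t\in F'$ at no more than $Cu$ time points. Using \eqref{eq:few} for these points and $\Omega_i\ge c_0n_i$ for the other terms, we obtain
\[
\sum_{i\text{ not light}}\frac{|S(\omega_i\psi1_{L_i\setminus R_i})|}{\Omega_i}\le Cu^{1/2}N+C\sum_{i\text{ not light}}n_i^{-1/2}.
\]
The last sum is at most $r_*+r^{1/2}(\sum_ar_a^2/n_a)^{1/2}$, which is at most $Cu^{1/2}N$ by \eqref{eq:counts}. Together with Step 4, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:k}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $(b_1,\dots,b_r)\in\{1,\dots,B\}^r$ exceptional if the event of Proposition \ref{prop:tuple} fails for it. This notion does not involve $x$ or $\bL$. By Markov's inequality, with probability at least $1-T^{-1}$ the proportion of exceptional tuples is at most $T^{-1}$.

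On this event, fix $x$ and $\bL$, and write $e_b=|T_{\Lambda_b}(x)-T^*_{\Lambda_b}(x)|$. Let $\E'$ denote the average over all tuples, and take $L_i=L_{b_i}(x)$. Then
\[
\frac1B\sum_be_b=\frac1r\,\E'\sum_{i=1}^re_{b_i},\qquad \E'N^2=r(r-1)V(x)+r\bar V(x).
\]
Apply Proposition \ref{prop:tuple} to the tuples that are not exceptional, and the Cauchy--Schwarz inequality to the others. This gives
\[
\frac1B\sum_be_b\le Cu^{1/2}\Big\{V(x)+\frac{\bar V(x)}r\Big\}^{1/2}+T^{-1/2}\Big(\frac1B\sum_be_b^2\Big)^{1/2}.
\]
Since $e_b^2\le T\sum_tW_{bt}(x)^2(|Y_t|+M)^2$, the last term is at most $C\bar V(x)^{1/2}$. Finally, $u=\tau\ell$ and $u/r\le2\tau\log\ell$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:k}]
Use Lemma \ref{lem:leaf} with failure probability $T^{-3}$, and Markov's inequality. With probability at least $1-2T^{-1}$, the conclusions of the lemma hold for all but a proportion $T^{-2}$ of the trees, and $1+\max_tY_t^2\le T$.

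Consider a tree for which they hold and a leaf $L$ with $\#L\ge k$. As $k\ge\ell^\nu$ and $u=o(\ell^\nu)$, we have $T\mu(L)\ge ck$ and $\Omega_b(L)\ge cT\mu(L)$. Hence $\sum_tW_{bt}(x)^2(1+Y_t^2)\le C/k$. For the other trees this sum is at most $T$. Thus $\bar V(x)\le C/k+1/T\le C/k$, and Theorem \ref{thm:main} applies with $V=\rho\bar V$.
\end{proof}

\section{Proofs of results in Section \ref{sec:opt}}\label{app:opt}

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: the series.} Let $d=\lfloor(\log_2T)/(8p)\rfloor$, $K=[0,2^{-d})^p$ and $\pi=2^{-pd}\asymp T^{-1/8}$. Let $q=1$ if $\tau=1$, and $q=\lfloor\ell/10\rfloor$ otherwise. Take three independent i.i.d.\ sequences: $\delta_t$ Bernoulli with mean $\pi/q$, $Z_t^{\rm in}$ uniform on $K$, and $Z_t^{\rm out}$ uniform on $[0,1)^p\setminus K$. If $\delta_s=1$ for some $s\in(t-q,t]$, set $Z_t=Z_s^{\rm in}$ for the latest such $s$. Otherwise set $Z_t=Z_t^{\rm out}$. The times in $[1,T]$ that use the same $s$ form a \emph{run}, and a run is \emph{full} if it has length $q$.

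The series is stationary and $\pr(Z_t\in K)\in[\pi/2,\pi]$. Its density is constant on $K$ and off $K$, with values in $[1/2,2]$. For $q=1$ it is i.i.d. In general $\alpha(t)=0$ for $t\ge q$. Moreover, outside an event of probability at most $\pi$, the sequence $(Z_t)_{t\ge1}$ equals the one obtained by setting $\delta_s=0$ for $s\le0$, which is independent of the past. Hence $\alpha(t)\le2\pi\le e^{-q}$ for $1\le t<q$, and so $\alpha(t)\le e^{-t}$ for all $t$.

Choose the integer $m$ with $T2^{-2pd-m}\in[8k,16k)$, so that $m\asymp\ell$. Let $f(z)=\pm1$ according to binary digit number $2d+m+2$ of $z^{(1)}$, and let $Y_t=f(Z_t)$.

\emph{Step 2: the candidate trees.} There are $\asymp\ell^{p-1}$ vectors $a$ of $p$ nonnegative integers with sum $m$. Let $\Lambda_a$ be the regular grid with sides $2^{-2d-a^{(j)}}$. It is a recursive partition, and its population tree is identically zero.

Divide $K$ into $1/\pi$ cubes $K_i$ of side $2^{-2d}$. Let $P_{ia}$ be the cell of $\Lambda_a$ at the lower corner of $K_i$. Let $Q_{ia}$ be the part of $P_{ia}$ in which every coordinate lies in the upper half of its range. If $a'\ne a$, some entry of $a'$ exceeds the corresponding entry of $a$, so
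\begin{equation}\label{eq:disj}
Q_{ia}\cap P_{ia'}=\emptyset .
\end{equation}

The expected number of runs that are not full is at most $(T\pi+2q)\pi/q=o(T\pi/q)$. So with probability tending to one there are at most $2T\pi/q$ runs, and at least $T\pi/(2q)$ of them are full. Given $(\delta_t)$, the positions of the runs and of the remaining observations are independent and uniform on their respective regions. Since $k/q\ge\ell^2$, Chernoff bounds and a union bound give the following, with probability tending to one:
\begin{itemize}
\item every cell of every $\Lambda_a$ contains between $k$ and $Ck$ observations;
\item every $Q_{ia}$ contains at least $ck/q$ full runs;
\item $\#(P_{ia}\cap P_{ia'})\le C(k2^{-\|a-a'\|_1/2}+q\ell)$ for all $i,a,a'$.
\end{itemize}

\emph{Step 3: the choice of forest.} Condition on $(\delta_t)$ and on the first $2d+m+1$ digits of all coordinates. These determine the event just described, and we work on that event. The responses of different runs are then independent random signs. By \eqref{eq:disj}, the sums $\Sigma_{ia}=\sum_tY_t1_{Q_{ia}}(Z_t)$ are independent.

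There are absolute constants $c,y_0$ such that a sum of $n$ random signs exceeds $c(ny)^{1/2}$ with probability at least $2e^{-y}$, for $y_0\le y\le n$. To see this, split it into a small multiple of $y$ blocks and apply the Paley--Zygmund inequality to each. The runs that are not full add an independent symmetric term to $\Sigma_{ia}$. Therefore
\[
\pr\{\Sigma_{ia}\ge c(qky)^{1/2}\}\ge e^{-y}\qquad(y_0\le y\le\ell).
\]
Call $(i,a)$ successful if this event occurs.

If $\ell/B\ge\log\ell$, take $y=\ell/(10B)$ and fix any $B$ vectors $a$. In each cube they are all successful with probability at least $T^{-1/10}$, independently over $\asymp T^{1/8}$ cubes. If $\ell/B<\log\ell$, then $p\ge2$, and we take $y=\frac12(1-\gamma)\log\ell$. The number of successes in $K_1$ then dominates a binomial variable with mean at least $c\ell^{p-1-(1-\gamma)/2}$, which is of larger order than $B$. In both cases $y\asymp\ell/B+\log\ell$, and with probability tending to one some cube $K_i$ has $B$ successful vectors $a$.

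Select such a cube and such vectors using only the sums $\Sigma_{ia}$. Form the forest of the corresponding grids, and take $x$ in the interior of $\bigcap_aP_{ia}$. By \eqref{eq:disj}, the signs in $P_{ia}\setminus Q_{ia}$ played no part in the selection. For each $a$, their sum is centred with variance at most $Cqk$. The unweighted forest prediction at $x$ is thus at least
\[
c(qy/k)^{1/2}-O_P\{(q/k)^{1/2}\}.
\]
Since $y\to\infty$, the first term dominates.

\emph{Step 4: the weights.} Now condition on all the data. The selection did not use the weights. For a leaf with $n\ge k$ observations, Chebyshev's inequality gives $\pr(\Omega_b<n/2)\le4M^2/n$. Hence $\E\sum_tW_{bt}^2\le8M^2/n$. The weighted and unweighted leaf means differ by $\sum_t(\omega_{bt}-1)(Y_t-\bar Y)/\Omega_b$, where the sum and the mean $\bar Y$ are over the leaf. This difference is at most $2$ in absolute value, so in the same way its mean square is at most $C/k$. The weights therefore change the forest prediction by $O_P(k^{-1/2})$, which is negligible.

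By exchangeability, $\E W_{bt}=1/n$ on the leaf, and different trees have independent weights. Using the intersection counts of Step 2 and $Bq\ell\le k$, we obtain
\[
\E\bar V(x)\le\frac Ck,\qquad \E V(x)\le\frac C{Bk}+\frac{Cq\ell}{k^2}\le\frac C{Bk}.
\]
Markov's inequality and $q\asymp\tau$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

(i) The sides of a leaf of tree $b$ lie between $w_{bj}$ and $2w_{bj}$. Hence $T\mu\{L_b(x)\}\asymp k$ and $T\mu\{L_b(x)\cap L_{b'}(x)\}\le Ck2^{-|b-b'|}$. Apply Lemma \ref{lem:leaf} to all $B\asymp\ell$ trees. It gives the leaf counts and $\Omega_b\{L_b(x)\}\ge ck$. With $2\omega_{bt}\omega_{b't}\le\omega_{bt}^2+\omega_{b't}^2$, it also gives
\[
\sum_tW_{bt}(x)W_{b't}(x)(1+Y_t^2)\le C\,\frac{k2^{-|b-b'|}+\ell^\nu}{k^2}.
\]
So $\bar V(x)\le C/k$ and $V(x)\le C/(k\ell)$ for all $x$, and Theorem \ref{thm:main} applies.

(ii) Condition on the features and weights. By Lemma \ref{lem:leaf}, we may assume its first two bounds and $\sum_t\omega_{bt}^21_R(Z_t)\le C\{T\mu(R)+\ell^\nu\}$, for all $b$ and $R$.

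Fix $b$. The unit cube contains at least $cT^{1/2}$ disjoint boxes $E$ with sides $4w_{bj}$, and each has $\#E\asymp k$. Their error means $\bar\epsilon_E$ are independent and $N(0,1/\#E)$. Except with probability $\exp(-cT^{1/4})$, the largest of these means exceeds $c(\ell/k)^{1/2}$. Let $E$ be the box where it occurs.

The residuals $\epsilon_t-\bar\epsilon_E$ within each box are independent of all the means. So, given the means,
\[
U(R)=\sum_t\omega_{bt}(\epsilon_t-\bar\epsilon_E)1_R(Z_t)
\]
is a centred Gaussian process indexed by the rectangles $R\subseteq E$. Its increments have variance at most $\sum_t\omega_{bt}^21_{R\triangle R'}(Z_t)\le Ck$. Rectangles form a Vapnik--Chervonenkis class, so Dudley's entropy bound gives $\E\sup_R|U(R)|\le Ck^{1/2}$. By Gaussian concentration, $\sup_R|U(R)|\le C(k\log\ell)^{1/2}$ except with probability $\ell^{-2}$.

The leaf $L$ of tree $b$ that contains the centre of $E$ lies inside $E$. Its prediction is $\bar\epsilon_E+U(L)/\Omega_b(L)\ge c(\ell/k)^{1/2}$, while the population tree is zero. A union bound over $b\le B$ finishes the proof. \qed

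\section{Proofs of results in Section \ref{sec:high}}\label{app:high}

\subsection{Proof of Theorem \ref{thm:counter}}

With probability tending to one, the slab $\{z^{(1)}\le4k/T\}$ contains at most $5k$ observations, and at least $k$ of them have $Y_t=1$. Condition on the first coordinates and the responses. Put $\delta=1/(10k)$, so that $(1-\delta)^{5k}\ge1/2$.

Give each observation $t$ in the slab with $Y_t=-1$ its own block of $\lfloor(p-1)/(5k)\rfloor$ features from $\{2,\dots,p\}$. Search this block for a feature $j(t)$ on which observation $t$ is at most $\delta$, while all observations in the slab with response $1$ exceed $\delta$. Each feature qualifies independently with probability at least $\delta/2$. All the searches therefore succeed, except with probability at most $5k\exp(-cp/k^2)\to0$.

Starting from the whole cube, split off the pieces $\{z^{(j(t))}\le\delta\}$ one after another, and make each piece a leaf. Then split the remaining node at $z^{(1)}=4k/T$. At least $T/2$ observations lie outside the slab, and their features $2,\dots,p$ are independent of the searches. Each of them falls in a given piece with probability at least $\delta/2$, and in the final right leaf with probability at least $1/2$. Since $T\delta\ge k\ell^2/10$, Chernoff's bound shows that all these leaves contain at least $k$ observations, with probability tending to one.

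The final left leaf contains exactly the observations of the slab with response $1$. The tree is thus $k$-valid, it predicts $1$ on that leaf, and its population tree is zero. \qed

\subsection{Proof of Theorem \ref{thm:high}}

Put $d=s\log(pT)$. There are at most $e^{Cd}$ rectangles that restrict at most $s$ features and have endpoints in $T^{-1}\mathbb Z$. We call them grid rectangles. The constants below are chosen so that the total failure probability is at most $T^{-1}$.

Theorem 2 of \citet{MPR2009} concerns a centred, stationary, exponentially $\alpha$-mixing sequence $(g_t)$ bounded by $K$. It states that
\[
\pr\Big(\Big|\sum_{t=1}^Tg_t\Big|\ge y\Big)\le\exp\Big(-\frac{cy^2}{v^2T+K^2+yK\ell^2}\Big),\qquad v^2=\E g_0^2+2\sum_{t\ge1}|\E g_0g_t| .
\]
For the functions $1_R$ and $f1_R$, the covariance at lag $t$ is at most $C\min\{\alpha(t),\mu(R)\}$ in absolute value, so $v^2\le C\{\ell\mu(R)+T^{-1}\}$. Hence all grid rectangles satisfy
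\[
|S(1_R)|+|S(f1_R)|\le C[\{\ell dT\mu(R)\}^{1/2}+\ell^2d].
\]
By the same inequality, each of the $pT$ grid slabs of width $1/T$ contains at most $C\ell^2\log(pT)$ observations.

The errors are sub-Gaussian, so $\exp\{\lambda\sum_t\epsilon_t1_R(Z_t)-C\lambda^2\#R\}$ has mean at most one. A union bound over grid rectangles and over $\lambda=\pm(d/n)^{1/2}$, $1\le n\le T$, gives $|\sum_t\epsilon_t1_R(Z_t)|\le C(d\,\#R)^{1/2}$. We may also assume that $\max_t|Y_t|\le C\ell^{1/2}$.

A leaf $L$ exceeds a possibly empty grid rectangle by a subset of $2s$ slabs. This subset has at most $C\ell^2d$ observations and $T\mu$-measure at most $2\zeta s$. For $\psi\in\{1,Y\}$ it follows that
\[
|S(\psi1_L)|\le C[\{\ell dT\mu(L)\}^{1/2}+(d\,\#L)^{1/2}+\ell^{5/2}d].
\]
As $\#L\ge k\ge\ell^4d$, the case $\psi=1$ gives $T\mu(L)\le2\#L$. So $|S(\psi1_L)|\le C(\ell d\,\#L)^{1/2}$.

Given the data, the admissible leaves cut out at most $e^{Cd}$ subsets of the observations. Bernstein's inequality for independent sub-exponential variables therefore gives
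\[
\Big|\sum_t(\omega_{bt}-1)\psi_t1_L(Z_t)\Big|\le C\ell^{1/2}\{(d\,\#L)^{1/2}+d\}
\]
for all such leaves and all $b\le B\le T$. Thus $\Omega_b(L)\ge\#L/2$ and $|S(\omega_b\psi1_L)|\le C(\ell d\,\#L)^{1/2}$. By \eqref{eq:id}, every tree is within $C(\ell d/k)^{1/2}$ of its population tree. Averaging over $b$ completes the proof. \qed

\end{document}
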